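# Fractional Immunization in Continuous Time: A Dose–Infection Trade-off That Is Optimal under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Prakash, Adamic, Iwashyna, Tong and Faloutsos asked how to place $k$ doses of a partially effective antidote so that a stochastic SI epidemic reaches as few nodes as possible by time $t$. They called this problem MAX-HEALTH, and optimized an eigenvalue in its place. We study the problem itself, on arbitrary directed weighted networks.

Suppose $q$ doses multiply a node's incoming rates by $f(q)$, where $f$ is log-convex and the increments of $1/f$ are unimodal. We identify an explicit constant $\rho(f)$ that governs the problem in continuous time. If $1/a+\rho/b<1$, a randomized polynomial-time algorithm uses $bk$ doses and keeps the expected number of infections within a factor $a$ of the optimum for $k$ doses. If $1/a+\rho/b>1$, this task is NP-hard, assuming the Small-Set Expansion Hypothesis.

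In discrete time, the same hypothesis makes every pair of constants $a,b$ hard. When $\rho<\infty$, constant factors become attainable once the optimum is evaluated at time $(1+\varepsilon)t$.

## 1 Introduction

If infection control can slow an epidemic but cannot block it, how close can an efficient planner come to the best use of a limited supply? Prakash et al. [13] raised this question for resistant bacteria that travel between hospitals with transferred patients. A hospital cannot be removed from the network, and once colonized it stays colonized. Each unit of resource only lowers the rate at which it acquires the infection. The quantity to minimize is the *footprint*, the expected number of nodes infected by a deadline.

Their method, SMART-ALLOC, lowers the largest eigenvalue of the network. That eigenvalue bounds the footprint only from above, so lowering it gives no comparison with the best allocation.

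We give such a comparison, and show that it is the best possible under a standard hypothesis. An *$(a,b)$-approximation* spends at most $bk$ doses and has at most $a$ times the optimal footprint for $k$ doses. For a dose-response curve $f$, put

$$\rho=\rho(f)=\sup_{q\ge1}\frac{1/f(q)-1}{q\,(1-f(1))}.$$

For the *regular* curves defined in § 3, and for the continuous-time SI process, the boundary between easy and hard is

$$\frac1a+\frac{\rho}{b}=1.$$

When the left side is below 1, our algorithm BLAME-ALLOC is an $(a,b)$-approximation on every network. When it is above 1, the task is NP-hard under the Small-Set Expansion Hypothesis (SSEH). For example, if a single dose halves susceptibility and further doses add nothing, the threshold for coming within a factor 2 of the optimum is $4k$ doses.

**Table 1: Some regular curves.**

| Curve $f(q)$ | $\rho$ |
|---|---|
| $\beta$ for all $q\ge1$ (a leaky vaccine) | $1/\beta$ |
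| $2^{-\min(q,Q)}$ | $2(2^Q-1)/Q$ |
| $(1+q)^{-p}$, $0<p\le1$ | $2^p$ |
| $(1+q)^{-p}$, $p>1$ | $\infty$ |
| $2^{-q}$ (used in [13]) | $\infty$ |

The process in [13] runs in discrete steps, and continuous time is its limit as the steps shrink. The choice of clock matters. In discrete time, under SSEH, every pair $(a,b)$ is hard for every regular $f$. If $\rho<\infty$, however, $O(\rho k/\varepsilon^2)$ doses keep the footprint at time $t$ within a factor $1+O(\varepsilon)$ of the optimum at time $(1+\varepsilon)t$.

Earlier work is discussed in § 2. We state the problem and its hardness in § 3, develop the algorithm in § 4 and § 5, and close in § 6. All proofs are in the appendix.

## 2 Related Work

The guarantees we know of concern a surrogate objective, restrict the network or the transmission probabilities, or lose polynomial factors. We know of no earlier constant-factor guarantee for MAX-HEALTH on general networks.

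**Surrogate objectives.** Preciado et al. [14] minimize a spectral radius over continuous allocations by geometric programming. Saha et al. [17] approximate the cheapest deletions that bring the spectral radius below a threshold. Ogura and Preciado [12] optimize an upper bound on the size of a stochastic SIR outbreak.

**The number of infections.** When transmission is certain, Hayrapetyan et al. [9] obtain factor $1/\lambda$ in the budget and $1/(1-\lambda)$ in infections. Our trade-off has the same shape, with the extra factor $\rho$.

For stochastic SIR with complete removal, Babay et al. [2] obtain factors $O(N^{2/3})$ on general $N$-node graphs. They do much better when the percolated graph has large cuts or few paths. The greedy analysis of [18] gives a constant factor when effective degrees are low. Chen and Wang [7] certify the quality of a blocking set after computing it, and Chen et al. [6] study whom to vaccinate when the vaccine is leaky.

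**Interdiction.** Lengthening a shortest path at linear cost is a linear program (Fulkerson and Harding [8]). With deletions, constant factors are hard under the Unique Games Conjecture (Lee [10]).

**Tools.** Our algorithm uses knapsack-cover inequalities [5] and multiplicative weights [1]. It samples one random target per simulation, as in [4]. Lemma 2 is a network form of the classical observation that heterogeneous susceptibility weakens an epidemic [3]. Our lower bound starts from SSEH [15, 16] and from Manurangsi's biclique theorem [11].

## 3 Problem Formulation and Hardness Result

### 3.1 The problem

The network is a nonnegative matrix $A$ with $N\ge2$ nodes and $E$ edges. A nonempty seed set is infected at time 0. It may be fixed, or drawn from a distribution that we can sample. An allocation $m$ gives each node $j$ an integer dose $m_j\ge0$.

An infected node $i$ infects $j$ at rate $A_{ij}f(m_j)$, and infected nodes never recover. In *discrete time*, $A_{ij}\le1$ and $A_{ij}f(m_j)$ is a probability per step. Time is continuous unless we say otherwise.

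**PROBLEM 1 (MAX-HEALTH [13]).** *Given the network, the seeds, $t>0$ and $k\ge1$, minimize the expected number $\sigma_t(m)$ of nodes infected by time $t$, subject to $\sum_j m_j\le k$.*

We write $\mathrm{OPT}$ or $\mathrm{OPT}_t$ for the minimum. It is at least 1.

The curve $f$ is fixed, positive and non-increasing, with $f(0)=1>f(1)$. Put $L=1/f$. We call $f$ **regular** if

1. $L(q+1)/L(q)$ is non-increasing, that is, $f$ is log-convex; and
2. the increments $L(q+1)-L(q)$ are first non-decreasing and then non-increasing, where either phase may be absent.

Throughout, $f$ is regular. "Polynomial" means polynomial in $N$ and $k$, and in discrete time also in $t$. Arithmetic operations, evaluations of $f$ and random samples have unit cost.

### 3.2 Hardness

**THEOREM 1.** *Assume SSEH. Let $f$ be regular, and let $a,b\ge1$ be constants. Suppose that either*

*(i) time is continuous and $1/a+\rho/b>1$, or*

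*(ii) time is discrete.*

*Then it is NP-hard, given an instance and a number $s$, to distinguish $\mathrm{OPT}\le s$ from the case where every allocation of at most $bk$ doses has footprint greater than $as$.*

Both conditions survive a small increase in $a$, and footprints can be estimated by simulation. So in these cases a randomized polynomial-time $(a,b)$-approximation would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4 Proposed Method—Overview

Give each edge $e$ an independent exponential clock $\tau_e$ of rate $A_e$. For a vector $\ell\ge1$ of *slowdowns*, let an edge $e$ entering $j$ have length $\tau_e\ell_j$. Let $T_v(\ell)$ be the distance from the seeds to $v$, and put

$$\sigma[\ell]=\sum_v\Pr\big(T_v(\ell)\le t\big).$$

When $\ell_j=L(m_j)$, these distances are the SI infection times, so $\sigma[\ell]=\sigma_t(m)$.

**Learning slowdowns.** Path lengths are linear in $\ell$. We simulate the epidemic and trace an infection back to the seeds. Each node on the path is blamed according to how far a larger dose there would have pushed that infection towards the deadline. The budget then moves towards the blamed nodes. This stage trades $1/\lambda$ in budget against $1/(1-\lambda)$ in footprint.

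**Turning slowdowns into doses.** The footprint is concave in each single susceptibility $1/\ell_j$. Independent random doses with the correct mean susceptibility therefore cannot increase it, however many paths the network has. Matching the mean susceptibility takes more doses than matching the mean slowdown, and the ratio is at most $\rho$.

## 5 Proposed Method—Theorems and Proofs

In this section $\rho<\infty$.

### 5.1 From slowdowns to doses

**LEMMA 1.** *Let $Z$ be a random variable on $\{0,\dots,k\}$, and let $\ell=\mathbb E L(Z)$. From $\ell$ one can compute a random dose $M$, supported on two consecutive integers, with $\mathbb Ef(M)=1/\ell$ and $\mathbb EM\le\rho\,\mathbb EZ$.*

**LEMMA 2.** *If the doses $M_j$ are independent and $\mathbb Ef(M_j)=1/\ell_j$ for all $j$, then $\mathbb E\,\sigma_t(M)\le\sigma[\ell]$.*

### 5.2 BLAME-ALLOC

A *fractional plan* is an array $x_{jq}\ge0$, indexed by nodes $j$ and doses $1\le q\le k$. Its *base dose* $d_j$ is the largest $q$ with $\sum_{q'\ge q}x_{jq'}\ge1$, or 0 if there is none. Its slowdowns are

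$$\ell_j=L(d_j)+\sum_{q>d_j}x_{jq}\big(L(q)-L(d_j)\big).\tag{1}$$

Suppose $T_v(\ell)<t$, and take a shortest path from the seeds to $v$. Let $\Pi$ be its set of nodes after the first. For $j\in\Pi$, let $\tau_j$ be the clock of the path edge entering $j$. Define the slack and the *blames* by

$$\Delta=t-\sum_{j\in\Pi}\tau_jL(d_j)>0,\qquad c_{jq}=\min\Big\{1,\ \frac{\tau_j\,(L(q)-L(d_j))_+}{\Delta}\Big\}.\tag{2}$$

Nodes outside $\Pi$ have blame 0.

**Algorithm 1: BLAME-ALLOC**, with parameters $\lambda\in(0,1)$ and $\varepsilon\in(0,1/2]$.

1. Set $K=(1+\varepsilon)k/\lambda$, $R=\lceil2Nk\ln(Nk)/\varepsilon^2\rceil$, and all $w_{jq}=1$.
2. Repeat for $R$ rounds:
   - Set $x_{jq}=Kw_{jq}/(qW)$, where $W$ is the sum of all weights. Compute $\ell$ by (1).
   - Draw fresh seeds and clocks, and a uniformly random node $v$.
   - If $T_v(\ell)<t$, call the round a *hit* and compute $c$ by (2). Otherwise set $c=0$.
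   - Multiply each $w_{jq}$ by $1+\varepsilon c_{jq}/q$.
3. Take the vector $\ell$ of a uniformly random round. Draw the doses $M_j$ independently by Lemma 1.

Write $\langle x,c\rangle=\sum_{j,q}x_{jq}c_{jq}$ and $c(m)=\sum_{j:m_j\ge1}c_{j,m_j}$.

**LEMMA 3.** *For any $K>0$, any sequence of blames in $[0,1]$, and any allocation $m^*$ of at most $k$ doses,*

$$\sum_{\text{rounds}}c(m^*)\le(1+\varepsilon)\frac kK\sum_{\text{rounds}}\langle x,c\rangle+\frac{2k\ln(Nk)}{\varepsilon}.$$

**LEMMA 4.** *The output of Algorithm 1 satisfies $\mathbb E\,\sigma_t(M)\le\frac{1+\varepsilon}{1-\lambda}\mathrm{OPT}$. Given the chosen $\ell$, its expected number of doses is at most $\rho K$.*

A constant number of repetitions turns these expectations into guarantees.

**THEOREM 2.** *Let $f$ be regular, and let $a,b\ge1$ be constants with $1/a+\rho/b<1$. In continuous time, on every network, a randomized polynomial-time algorithm returns an allocation of at most $bk$ doses whose footprint is at most $a\cdot\mathrm{OPT}$ with probability at least $2/3$.*

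Each round needs one shortest-path computation. If $f$ is eventually constant, only $O(1)$ dose levels need weights. If we also know that $\mathrm{OPT}=\Omega(N)$, the proof needs only $O(k\log(Nk))$ rounds, and the total time is $\tilde O(k(E+N))$.

### 5.3 The discrete clock

By Theorem 1(ii), some further concession is needed in discrete time. A slightly later deadline for the benchmark is enough.

**THEOREM 3.** *Let $f$ be regular with $\rho<\infty$, and fix $\varepsilon\in(0,1/2]$. In discrete time, a randomized polynomial-time algorithm returns an allocation $m$ of at most $3\rho k/\varepsilon^2$ doses with*

$$\mathbb E\,\sigma_t(m)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{OPT}_{(1+\varepsilon)t}.$$

## 6 Conclusion

For regular curves in continuous time, and assuming SSEH, the number $\rho$ determines which constant-factor guarantees for MAX-HEALTH are attainable, apart from the boundary $1/a+\rho/b=1$. Constant factors are attainable precisely when the slowdown $1/f$ grows at most linearly in the dose. The boundary, curves that are not regular, and epidemics with recovery remain open. We have not evaluated BLAME-ALLOC on data.

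# Appendix

## A Proofs from Section 3

We first build a *gate*, a network that $k_0$ doses can close in the YES case and that nearly $\rho k_0$ doses cannot close in the NO case. We then combine many gates, so that choosing which ones to close is also hard. Until the last step, continuous-time networks may contain *instantaneous* edges, which have length 0 whatever the dose.

### A.1 Two hard problems

For a symmetric stochastic matrix $P$ on a set $V$, let $\Phi(S)=|S|^{-1}\sum_{u\in S,\,v\notin S}P_{uv}$. We use SSEH in the following equivalent form ([16]; see [11, Conjecture 8]).

**SSEH.** *For every $\eta>0$ and integer $\Gamma\ge1$ there is a sufficiently small $\delta>0$, in particular with $\Gamma\delta\le1/2$, for which it is NP-hard to distinguish:*

- *YES: some $S$ of size $\delta|V|$ has $\Phi(S)\le\eta$.*
- *NO: every $S$ with $\delta/\Gamma\le|S|/|V|\le\Gamma\delta$ has $\Phi(S)\ge1-\eta$.*

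**FACT ([11, Lemma 9], applied to the bipartite complement).** *Assume SSEH and fix $\gamma>0$. For bipartite graphs with equal sides $X,X'$, it is NP-hard to distinguish:*

- *YES: there are $X_0\subseteq X$ and $X_0'\subseteq X'$, each of density $1/2-\gamma$, with no edge between them.*
- *NO: any subsets of $X$ and $X'$ of density at least $\gamma$ are joined by an edge.*

**LEMMA 5.** *Fix a dyadic $\lambda\in(0,1)$. The Fact remains true with this YES case: some subset of $X'$ of density at least $\lambda-\gamma$ has a neighborhood of density at most $\lambda+\gamma$.*

*Proof.* Choose $p$ and an up-set $\mathcal U\subseteq\{0,1\}^p$ of density $\lambda$. Apply the Fact with $\gamma/p$. Take the $p$-th tensor power, in which two tuples are adjacent when they are adjacent in every coordinate.

In the YES case, take the tuples $x'$ with $(\mathbf 1[x_i'\in X_0'])_i\in\mathcal U$. Every neighbor $x$ of such a tuple has $(\mathbf 1[x_i\notin X_0])_i\in\mathcal U$. For uniformly random tuples, both patterns are within total variation distance $\gamma$ of uniform. This gives the two densities.

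In the NO case, we show by induction that subsets of density at least $i\gamma/p$ in the $i$-th power are joined by an edge. In such a subset, at least a $\gamma/p$ fraction of first coordinates have a fibre of density at least $(i-1)\gamma/p$. Choose an edge between two such first coordinates, and then an edge between their fibres. ∎

### A.2 The gate

**LEMMA 6.** *Fix $\rho'>0$, with $\rho'<\rho$ if time is continuous. For suitable $\eta$ and $\Gamma$, the following holds. Given an SSEH instance $P$ and $\xi\in(0,1/2)$, one can construct, in time polynomial in the size of $P$ and in $1/\xi$, a network with seeds and designated exit nodes, and integers $t$ and $k_0$, such that:*

- *YES: under some allocation of $k_0$ doses, an exit is infected by time $t$ with probability at most $\xi$.*
- *NO: under every allocation of at most $\rho'k_0$ doses, an exit is infected by time $t-1$ with probability at least $1-\xi$.*

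**Construction.** The integers $q\ge1$, $r\ge2$, $J_0$, $n$ and the rates $\kappa,\omega$ are chosen below. Put $k_0=q\delta|V|n^r$. The nodes are:

- *junctions* $1,\dots,n$, of which the first $J_0$ are seeds;
- *selectors* $(u,B)\in V\times[n]^{r\times r}$;
- *workers* $(v,y)\in V\times[n]^r$;
- $\lceil2\rho'k_0\rceil$ *exits*.

The edges are as follows.

- Each junction has edges to all selectors, with equal rates summing to $\kappa$. It also has edges to all exits, with equal rates summing to $\omega$.
- For each $v\in V$ and $\pi\in[r]^r$, selector $(u,B)$ has an edge of rate $P_{uv}r^{1-r}$ to the worker $(v,(B_{1,\pi_1},\dots,B_{r,\pi_r}))$.
- Worker $(v,y)$ has instantaneous edges to the junctions $y_1,\dots,y_r$.

Parallel edges arise only when $B$ has repeated entries. We keep them separate in the analysis. The actual network may retain just one of each parallel family, because reaching such a selector will count as a failure.

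The *cell* $C=(u,B,i,l)$ consists of the edges of selector $(u,B)$ with $\pi_i=l$. Their rates sum to 1, and all their workers lead to junction $B_{il}$.

Given an allocation, put $h(v,y)=1-f(m_{(v,y)})$. Let $z_C$ be the rate-weighted average of $h$ over the cell. After immunization the cell has total rate $1-z_C$. Below, $\mathbb E_C$ is the average over all cells.

**LEMMA 7.** *Let $\varphi:[0,1]\to[0,\infty)$ be convex and increasing, with $\varphi(z)\le z+C_\varphi z^2$. Suppose*

$$\varphi(1-f(q))>\alpha:=\rho'q(1-f(1)).$$

*Then there are $0<\alpha_1<\alpha_2<\varphi(1)$, $\eta$ and $\Gamma$ such that, for all large $r$ and all $n$:*

- *YES: some allocation of $k_0$ doses has $\mathbb E_C\varphi(z_C)\ge\alpha_2\delta$.*
- *NO: every allocation of at most $\rho'k_0$ doses has $\mathbb E_C\varphi(z_C)\le\alpha_1\delta$.*

*Proof.* Choose $\alpha<\alpha_1<\alpha_2<\varphi(1-f(q))$ and $\Gamma=2\lceil\alpha\rceil$.

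In the YES case, give $q$ doses to each worker with $v\in S$. Then $z_C=(1-f(q))\sum_{v\in S}P_{uv}$. Jensen's inequality over $u\in S$ gives

$$\mathbb E_C\varphi(z_C)\ge\delta\,\varphi\big((1-f(q))(1-\eta)\big),$$

which is at least $\alpha_2\delta$ for small $\eta$.

In the NO case, log-convexity gives $1-f(i)\le1-f(1)^i\le i(1-f(1))$. Hence $\mathbb E_Cz_C=\mathbb Eh\le\alpha\delta$. It remains to bound the second moment. All inner products use uniform probability measures.

Draw two workers independently, in proportion to the rates, from a uniformly random cell. Each is uniformly distributed, and the transition kernel between them is $P^2\otimes H$. Here $H$ keeps one uniformly chosen coordinate of $y$. It keeps each other coordinate independently with probability $1/r$, and otherwise resamples it.

On the Efron–Stein component indexed by a nonempty $I\subseteq[r]$, the eigenvalue of $H$ is $r^{-1}\sum_i r^{-|I\setminus\{i\}|}\le2/r$. With $\bar h(v)=\mathbb E_yh(v,y)$, it follows that

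$$\mathbb E_Cz_C^2=\langle h,(P^2\otimes H)h\rangle\le\|P\bar h\|^2+2\alpha\delta/r.$$

Both $\bar h$ and $P\bar h$ take values in $[0,1]$ and have mean at most $\Gamma\delta/2$. Over pairs of such functions, $\langle h_1,Ph_2\rangle$ is maximized at indicator functions, since $\Gamma\delta|V|/2$ is an integer. Choose a set $S'$ of density $\Gamma\delta$ containing both supports. Then

$$\|P\bar h\|^2\le\langle\mathbf 1_{S'},P\mathbf 1_{S'}\rangle\le\eta\Gamma\delta.$$

Thus $\mathbb E_C\varphi(z_C)\le\delta\big(\alpha+C_\varphi(\eta\Gamma+2\alpha/r)\big)$. This is at most $\alpha_1\delta$ for small $\eta$ and large $r$. ∎

The epidemic will amplify this small gap exponentially. We need the following uniform version of a standard renewal estimate. For a measure $\nu$ on $(0,\infty)$, write $\hat\nu(\theta)=\int e^{-\theta s}\nu(ds)$ and $U(s)=\sum_{i\ge0}\nu^{*i}([0,s])$.

**LEMMA 8.** *Let $\theta,\zeta>0$. Suppose $U$ is finite and $\nu([s,s+1))\le C_0$ for all $s$.*

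- *If $\hat\nu(\theta)\le1-\zeta$, then $U(s)\le e^{\theta s}/\zeta$.*
- *If $\hat\nu(\theta)\ge1+\zeta$, then $U(s)\ge e^{\theta's}/C_1$, where $\theta'>\theta$ and $C_1$ depend only on $\theta,\zeta,C_0$.*

*Proof.* The first claim follows from $\nu^{*i}([0,s])\le e^{\theta s}\hat\nu(\theta)^i$.

For the second, the bound on $\nu$ makes $\hat\nu$ Lipschitz on $[\theta,\infty)$, with a constant depending only on $\theta$ and $C_0$. So $\hat\nu(\theta')\ge1$ for a suitable $\theta'>\theta$. The same bound gives $\int_{(s,\infty)}e^{-\theta'y}\nu(dy)\le C_1e^{-\theta's}$. Hence $u(s)=e^{\theta's}/C_1$ satisfies

$$u(s)\le1+\int_{[0,s]}u(s-y)\,\nu(dy).$$

Iterating gives $u(s)\le U(s)+u(s)\,\nu^{*i}([0,s])$ for every $i$. The last term tends to 0 because $U(s)$ is finite. ∎

*Proof of Lemma 6 in continuous time.*

**Step 1: a branching process.** Fix an allocation of at most $\max(1,\rho')k_0$ doses. Realize the edges from an infected junction to the selectors as a rate-$\kappa$ Poisson process of *marks*. Each mark names a uniformly random selector, and infects it with probability $f(\text{its dose})$.

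Compare this with a branching process that starts from $J_0$ individuals, in which every individual makes marks at rate $\kappa$. A mark activates a fresh copy of the named selector, with fresh clocks at the immunized rates. Each of its $r^2$ cells produces one child, when the first edge of that cell rings. Let $J(s)$ be the population at time $s$.

Call a mark *bad* if its selector has a dose, or if an entry of its array equals a seed or another entry of this or an earlier mark. Before the first bad mark, junction $B_{il}$ can be reached only through cell $(i,l)$ of the unique marked selector containing it. So until then, the infected junctions are exactly the individuals.

The quantity $J_0+r^2\cdot(\text{number of marks by time }t)$ is dominated by the Markov branching process in which each mark produces its children immediately. Its second moment is therefore at most $J_0^2e^{O(t)}$. The dosed selectors form a fraction $O(n^{r-r^2})=O(1/n)$ of all selectors, and the entries of each mark are uniform on $[n]$. Summing over marks gives

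$$\Pr(\text{a bad mark by time }t)\le J_0^2e^{O(t)}/n.\tag{3}$$

The constants do not depend on $P$, $n$ or the allocation.

**Step 2: its growth rate.** Let $\nu$ be the mean measure of the ages at which an individual has children. Then $\mathbb EJ(s)=J_0U(s)$ and $\nu([s,s+1))\le\kappa r^2$. A cell first rings at rate $1-z_C$, so

$$\hat\nu(\theta)=\frac{\kappa r^2}{\theta}\,\mathbb E_C\frac{1-z_C}{1-z_C+\theta}
=\frac{\kappa r^2}{\theta(1+\theta)}\Big(1-\frac{\theta}{1+\theta}\,\mathbb E_C\varphi(z_C)\Big),$$

where

$$\varphi(z)=z+\frac{z^2}{1+\theta-z}.$$

As $\theta\to0$, $\varphi(1-f(q))$ tends to $L(q)-1$. Since $\rho'<\rho$, we can fix $q$ and $\theta>0$ so that Lemma 7 applies, with $C_\varphi=1/\theta$. That lemma fixes $\eta$, $\Gamma$ and $r$, and SSEH fixes $\delta$.

The bracket above is positive at both $\alpha_1\delta$ and $\alpha_2\delta$, and it is larger at $\alpha_1\delta$. So we can fix a rational $\kappa$ and a $\zeta>0$ with $\hat\nu(\theta)\le1-\zeta$ for the YES allocation, and $\hat\nu(\theta)\ge1+\zeta$ for every allocation allowed in the NO case. Let $\theta'$ and $C_1$ come from Lemma 8.

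**Step 3: the exits.** Choose a rational $\omega$ within a factor 2 of $e^{-(\theta+\theta')t/2}/J_0$.

In the YES case, the probability that an exit is infected by time $t$ is at most (3) plus

$$\omega t\,\mathbb EJ(t)=O\big(te^{-(\theta'-\theta)t/2}\big).$$

In the NO case, $J(t-2)$ is a sum of $J_0$ independent copies of a variable with mean at least 1 and variance $e^{O(t)}$. By Chebyshev's inequality, it is at least half its mean except with probability $e^{O(t)}/J_0$. At least half the exits have no dose. So the probability that no exit is infected by time $t-1$ is at most (3) plus

$$e^{O(t)}/J_0+\exp\big(-\omega J_0e^{\theta'(t-2)}/(8C_1)\big).$$

The last term is $\exp(-\Omega(e^{(\theta'-\theta)t/2}))$. Choose $t=O(\log(1/\xi))$, then $J_0=\xi^{-O(1)}$, then $n=\xi^{-O(1)}$, so that both totals are at most $\xi$. Since $r$ is constant, the gate has polynomial size. ∎

*Proof of Lemma 6 in discrete time.* Take $q=1$, read all rates as probabilities per step, and make two changes.

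- Replace each junction by $\Lambda=2n\lceil\max(1,\rho')k_0\rceil$ *twins*, which share its outgoing weights equally. An instantaneous edge becomes weight-1 edges to all twins. All twins of a seed are seeds.
- Multiply the selector-to-worker weights by a constant $\mu$.

All weights are at most 1 once $r$ and $n$ are large.

In Step 1, an individual now makes a binomial number of marks, with mean $\kappa$, in each step after its birth. Each mark names a uniformly random twin and selector. Distinct marks have the same law as the successful transmission attempts, and a repeated mark is already bad. Also call a mark bad if its twin has a dose, which has probability at most $1/n$.

A child is born one step after its cell first transmits. At that moment all undosed twins of its junction are infected. The dominating process is now a Galton–Watson process, and (3) holds as before.

In Step 2, a cell transmits in each step with probability

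$$p_C=1-e^{-\mu(1-z_C)}+O(\mu^2r^{1-r}),$$

because $|\prod_i(1-x_i)-\prod_i e^{-x_i}|\le\sum_i x_i^2$ for $x_i\in[0,1]$. Again $\nu([s,s+1))\le\kappa r^2$. Take $\theta=\ln2$ and $F(z)=1/(2-e^{-\mu(1-z)})$. Then

$$\hat\nu(\theta)=\frac{\kappa r^2}{2}\,\mathbb E_C\frac{p_C}{1+p_C}=\frac{\kappa r^2}2\Big(1-\mathbb E_CF(z_C)+O(\mu^2r^{1-r})\Big).$$

Put $\varphi=(F-F(0))/F'(0)$. This function is smooth, convex and increasing, with $\varphi(0)=0$ and $\varphi'(0)=1$. Since $F$ is convex as a function of $e^{\mu z}$, we have $\varphi(z)\ge(e^{\mu z}-1)/\mu$.

So for *any* $\rho'$, a large $\mu$ makes Lemma 7 apply. After $\delta$ is fixed, take $r$ so large that the error term is below $F'(0)(\alpha_2-\alpha_1)\delta/3$. Then choose $\kappa$ and $\zeta$ as before.

In Step 3, at least half the twins of every junction have no dose. The constant 8 in that step allows for this, so both bounds hold unchanged. ∎

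### A.3 Proof of Theorem 1

Choose a dyadic $\lambda\in(1-1/a,1)$ and a $\rho'>b\lambda$ allowed by Lemma 6. In continuous time this is possible because $1-1/a<\rho/b$. Choose $\gamma>0$ with

$$b(\lambda+\gamma)\le(1-\gamma)\rho',\qquad a(1-\lambda+3\gamma)<1-4\gamma.$$

Reduce one SAT instance both to an SSEH instance $P$ and to an instance $(X,X')$ of Lemma 5. Either both are YES or both are NO.

For each $x\in X$, take a copy of the gate for $P$ with $\xi=\gamma/|X|$. Set $k=\lfloor(\lambda+\gamma)|X|\rfloor k_0$.

For each $x'\in X'$, add a group of *target* nodes, all groups having the same size. Choose their total number $N_1$ so that $\gamma N_1$ exceeds both $bk$ and the number of gate nodes. When $x$ and $x'$ are adjacent, join every exit of gate $x$ to every target of $x'$. These edges are instantaneous, or have weight 1 in discrete time.

**YES.** Spend $k_0$ doses on each gate in the neighborhood given by Lemma 5. With probability at least $1-\gamma$, none of these gates has an infected exit by time $t$. In that event at least a $\lambda-\gamma$ fraction of the targets are healthy. Hence $\mathrm{OPT}\le s:=(1-\lambda+3\gamma)N_1$.

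**NO.** Fix an allocation of at most $bk$ doses. At least a $\gamma$ fraction of the gates receive at most $\rho'k_0$ doses. With probability at least $1-\gamma$, each of them has an infected exit by time $t-1$. By Lemma 5, they are adjacent to all but a $\gamma$ fraction of $X'$. Every undosed target of an adjacent $x'$ is then infected by time $t-1$ in continuous time, and by time $t$ in discrete time.

It remains to remove the instantaneous edges in continuous time. Give each a rational rate of at least $E/(\gamma f(1)^{bk})$, which needs polynomially many bits. This cannot increase the YES footprint. In the NO case, $f(i)\ge f(1)^i$ shows that the total length of these edges has mean at most $\gamma$. It therefore exceeds 1 with probability at most $\gamma$.

With either clock, the NO footprint is thus at least

$$(1-2\gamma)(1-\gamma)N_1-bk\ge(1-4\gamma)N_1>as.\qquad∎$$

## B Proofs from Section 5

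Put $g=L-1$, and extend $g$ and $L$ linearly between integers. Let $G=\sup_{q\ge1}g(q)/q$. Then $\rho=L(1)G/g(1)$, so both $G$ and $G/g(1)$ are at most $\rho$.

**LEMMA 9.** *For every real $z>0$, either $g(z)\ge g(1)z$, or some line of nonnegative slope through $(z,g(z))$ lies above $g$ on $[0,\infty)$.*

*Proof.* Suppose $g(z)<g(1)z$. Then some slope before $z$ is smaller than the first slope. By unimodality, the left slope at $z$ is at most every earlier slope and at least every later one. Take the line with that slope. ∎

*Proof of Lemma 1.* If $\ell=1$, take $M=0$. Otherwise let $z^*=q+\alpha$ be the least solution of $L(z^*)=\ell$, with $q$ an integer and $0<\alpha\le1$. Set

$$\Pr(M=q)=\frac{(1-\alpha)L(q)}{\ell},\qquad\Pr(M=q+1)=\frac{\alpha L(q+1)}\ell.$$

These probabilities sum to 1, and $\mathbb Ef(M)=1/\ell$. Also $L(q+1)/\ell\le L(q+1)/L(q)\le L(1)$, so $\mathbb EM\le L(1)z^*$.

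Put $z=(G/g(1))\,\mathbb EZ$, which is at least $\mathbb EZ$. We claim that $g(z)\ge\mathbb Eg(Z)$. In the first case of Lemma 9, $g(z)\ge G\,\mathbb EZ\ge\mathbb Eg(Z)$. In the second, $\mathbb Eg(Z)$ is at most the height of the line at $\mathbb EZ$, which is at most $g(z)$.

Hence $z^*\le z$, and $\mathbb EM\le L(1)z=\rho\,\mathbb EZ$. ∎

*Proof of Lemma 2.* We show that $\Pr(T_v\le t)$ is concave in $s_j=1/\ell_j$ when the other slowdowns are fixed. Condition on the seeds and on all clocks except those of edges entering $j$. If $j$ is a seed, or if $v$ is reached by time $t$ without using $j$, the conditional probability does not depend on $s_j$.

Otherwise, let $D_i$ be the distance from the seeds to $i$ avoiding $j$, and let $D'$ be the distance from $j$ to $v$. Both are determined by the conditioning. Now $T_v\le t$ exactly when $D_i+\tau_{ij}/s_j+D'\le t$ for some $i$. This has probability

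$$1-\exp\Big(-s_j\sum_{i\ne j}A_{ij}\,(t-D_i-D')_+\Big),$$

which is concave in $s_j$. Apply Jensen's inequality to the independent variables $f(M_j)$, one at a time, and sum over $v$. ∎

*Proof of Lemma 3.* The total weight starts at $Nk$, and each round multiplies it by $1+\varepsilon\langle x,c\rangle/K$. Each single weight is multiplied by at least $(1+\varepsilon)^{c_{jq}/q}$. Comparing one weight with the total gives

$$\frac{\ln(1+\varepsilon)}q\sum_{\text{rounds}}c_{jq}\le\ln(Nk)+\frac\varepsilon K\sum_{\text{rounds}}\langle x,c\rangle.$$

Take $q=m_j^*$, multiply by $q$, and sum over the dosed nodes $j$. The lemma follows from $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. ∎

*Proof of Lemma 4.* We first bound the doses. Let $Z_j$ equal $q$ with probability $x_{jq}$ for each $q>d_j$, and equal $d_j$ otherwise. By the definition of $d_j$, this is a probability distribution, and $\Pr(Z_j=d_j)\le x_{j,d_j}$ when $d_j\ge1$. Thus $\ell_j=\mathbb EL(Z_j)$ and

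$$\sum_j\mathbb EZ_j\le\sum_{j,q}q\,x_{jq}=K.$$

Lemma 1 gives the bound $\rho K$.

For the footprint, let $m^*$ be optimal, and consider a hit. By (1) and (2),

$$\langle x,c\rangle\le\frac1\Delta\sum_{j\in\Pi}\tau_j\big(\ell_j-L(d_j)\big)\le1.$$

Suppose $m^*$ keeps $v$ healthy through time $t$, with the same seeds and clocks. Then $\sum_{j\in\Pi}\tau_jL(m_j^*)>t$, and so

$$\sum_{j\in\Pi}\tau_j\big(L(m_j^*)-L(d_j)\big)_+>\Delta.$$

Truncating each term at $\Delta$ leaves a sum of at least $\Delta$. Hence $c(m^*)\ge1$.

Let $I$ count the hits, and let $I^*$ count the rounds in which $v$ is infected by time $t$ under $m^*$. Lemma 3 gives

$$I-I^*\le\lambda I+2k\ln(Nk)/\varepsilon.$$

Each round's sample is independent of its plan, and $T_v(\ell)=t$ has probability 0. So for the vector $\ell$ chosen in step 3, $\mathbb EI=(R/N)\,\mathbb E\sigma[\ell]$. Likewise $\mathbb EI^*=(R/N)\,\mathrm{OPT}$. Therefore

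$$(1-\lambda)\,\mathbb E\sigma[\ell]\le\mathrm{OPT}+\frac{2Nk\ln(Nk)}{\varepsilon R}\le(1+\varepsilon)\mathrm{OPT}.$$

Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* Choose $\lambda$ with $\rho/b<\lambda<1-1/a$. Then choose $\varepsilon$ so that

$$\frac{(1+\varepsilon)^2\rho}{\lambda}\le b,\qquad\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2(1-\lambda)}\le a.$$

The number infected lies in $[1,N]$. By a Chernoff bound, $O(N\varepsilon^{-2}\log(1/p))$ simulations estimate a footprint within a factor $1\pm\varepsilon$, with failure probability $p$. If $k<\varepsilon^{-3}$, estimate the footprint of every allocation of at most $k$ doses and return the best.

Otherwise, run Algorithm 1. Given $\ell$, each $M_j$ is a constant plus a Bernoulli variable, so the total dose has variance at most $\rho K$. By Chebyshev's inequality, it exceeds $(1+\varepsilon)\rho K\le bk$ with probability at most $1/(\varepsilon^2\rho K)\le\varepsilon$. Discard such runs.

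A retained run has expected footprint at most $(1+\varepsilon)\mathrm{OPT}/((1-\varepsilon)(1-\lambda))$. By Markov's inequality, its footprint is at most $1+\varepsilon$ times this bound with probability at least $\varepsilon/2$. Make $O(1/\varepsilon)$ runs and return the retained one with the least estimated footprint, or the zero allocation if none is retained. Estimation costs a further factor $(1+\varepsilon)/(1-\varepsilon)$. ∎

*Proof of Theorem 3.* Use the weights, updates and number of rounds of Algorithm 1, with $K=3\rho k/\varepsilon^2$. In each round put $z_j=\sum_q q\,x_{jq}$ and $m_j=\lfloor z_j\rfloor$. Then $\sum_jm_j\le K$. We claim that

$$\sum_{q>m_j}x_{jq}\Big(\frac{L(q)}{L(m_j)}-1\Big)\le2\rho.\tag{4}$$

If $m_j=0$, the sum is at most $Gz_j\le\rho$. If $m_j\ge1$, either case of Lemma 9 at $z=m_j$ gives, for $q>m_j$,

$$\frac{L(q)}{L(m_j)}-1\le\frac{g(q)}{g(m_j)}\le\frac{G}{g(1)}\cdot\frac q{m_j}.$$

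The sum is then at most $\rho z_j/m_j\le2\rho$. This proves (4).

Simulate the epidemic under $m$, using independent geometric delays $D_e$ with success probability $A_ef(m_j)$ for $e$ entering $j$. For $q>m_j$, let $D_{e,q}$ be a sum of $D_e$ fresh geometric variables with success probability $f(q)/f(m_j)$. Then $D_{e,q}$ is geometric with success probability $A_ef(q)$, and

$$\mathbb E[D_{e,q}\mid D_e]=D_e\,L(q)/L(m_j).$$

For $q\le m_j$, couple a delay $D_{e,q}\le D_e$ with the correct law. All of this is done independently for different edges.

A round is a hit if its random node $v$ is reached by time $t$. In a hit, choose a shortest path using only the $D_e$. For its edge $e$ entering $j$, and for $q>m_j$, set

$$c_{jq}=\min\Big\{1,\frac{D_{e,q}-D_e}{\varepsilon t}\Big\}.$$

All other blames are 0. The path has length at most $t$, so by (4) the conditional mean of $\langle x,c\rangle$ in a hit is at most $2\rho/\varepsilon$.

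Let $m^*$ be optimal for time $(1+\varepsilon)t$. If it keeps $v$ healthy through that time in a hit, it lengthens the path by more than $\varepsilon t$. Hence $c(m^*)\ge1$.

Let $I$ count the hits, and let $I^*$ count the rounds in which $v$ is infected by time $(1+\varepsilon)t$ under $m^*$. Since $(1+\varepsilon)(k/K)(2\rho/\varepsilon)\le\varepsilon$, taking expectations in Lemma 3 gives

$$\mathbb EI-\mathbb EI^*\le\varepsilon\,\mathbb EI+2k\ln(Nk)/\varepsilon.$$

Return the allocation $m$ of a uniformly random round. Multiplying by $N/R$ yields $(1-\varepsilon)\,\mathbb E\sigma_t(m)\le(1+\varepsilon)\,\mathrm{OPT}_{(1+\varepsilon)t}$. ∎
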